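\documentclass[reprint,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{braket}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\tV}{\widetilde{V}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the variance bound for two-layer Clifford shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random global Clifford measurements estimate any observable with a variance
controlled by its Frobenius norm. Cho, Oh, and Kim recently proved that two
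staggered layers of logarithmic-size Clifford blocks achieve the same scaling,
without bias and for every input state. Their proof follows pairs of Pauli
operators through the circuit and requires a long case analysis of transfer
matrix products. We give a short, self-contained proof. The third moment is
expanded in centered permutation operators, whose fixed points record where
the observable acts trivially. The expansion can be bounded term by term, and
the resulting sum is controlled by adding entries in the rows of one
$6\times6$ matrix. For $n$ qubits and block size $k$ with $k2^{k/2}\ge Cn$,
the argument also lowers the constant in the variance bound from $8e^{45/C}$
to $3e^{7/C}$, which tends to the global Clifford value $3$ as $C$ grows.
\end{abstract}

\maketitle

\section{Introduction}

Classical shadows turn randomized single-copy measurements into predictions
about an unknown $n$-qubit state $\rho$~\cite{HKP}. In one round, a unitary
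$U$ is drawn from an ensemble and $U\rho U^\dagger$ is measured in the
computational basis, with outcome $b$. The mean of the observed projector
defines the shadow channel
\begin{equation}
  \mathcal M(\rho)=\mathbb E_U\sum_b\bra bU\rho U^\dagger\ket b\,
  U^\dagger\ket b\!\bra bU .
\end{equation}
Inverting this channel gives an unbiased estimator of $\Tr(O\rho)$ for every
observable $O$,
\begin{equation}\label{eq:estimator}
  \hat o=\Tr\!\big[O\,\mathcal M^{-1}(U^\dagger\ket b\!\bra bU)\big].
\end{equation}
The variance of $\hat o$ sets the number of rounds needed. If $U$ is uniform
on the Clifford group $\mathrm{Cl}(n)$, the variance is at most
$3\|O_0\|_2^2$, where $O_0$ is the traceless part of $O$~\cite{HKP}.

A typical global Clifford unitary has linear depth in one dimension, which
led to the question of whether shallow circuits obey a bound of the same
form~\cite{Bertoni}. Logarithmic-depth approximate designs give such a bound
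for observables of small trace norm, using a biased estimator~\cite{SHH}.
Cho, Oh, and Kim~\cite{COK} settled the general case with the following
ensemble.

\begin{definition}[Two-layer Clifford ensemble~\cite{SHH,CK}]
Let $k$ be an even divisor of $n$, and set $m=n/k$. Cut a ring of $n$ qubits
into consecutive half-blocks $L_1,R_1,\dots,L_m,R_m$ of $k/2$ qubits each.
The ensemble consists of the unitaries $U=U_2U_1$, where $U_1$ has one gate on
each pair $(L_i,R_i)$ and $U_2$ has one gate on each pair $(R_i,L_{i+1})$. The
$2m$ gates are independent and uniform on $\mathrm{Cl}(k)$.
\end{definition}

Their main theorem~\cite[Theorem~1]{COK} states that
$\Var[\hat o]=O(\|O_0\|_2^2)$ for all $\rho$ and $O$ once
$k2^{k/2}=\Omega(n)$. It underlies logarithmic-depth protocols for tomography,
metrology, and stabilizer learning~\cite{COK,Bootstrap}. Its proof, however,
is far longer than the third-moment calculation that handles $\mathrm{Cl}(n)$.

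Here we prove the theorem by a calculation much closer to the global one. We
work with the six permutations of three copies, after subtracting their
partial traces. The only outside inputs are standard facts about a single
random Clifford gate, and no lemma of Ref.~\cite{COK} is assumed.

In what follows, $\langle A,B\rangle=\Tr(A^\dagger B)$,
$\|A\|_2^2=\langle A,A\rangle$, and $O_0=O-2^{-n}\Tr(O)I$. A block has
dimension $D=2^k$, and $\epsilon=D^{-1/2}$ is the inverse dimension of a
half-block. Block indices are read modulo $m$.

\section{Results}

\subsection{Variance bound for shallow measurements}

\begin{theorem}[Informal]\label{thm:informal}
If $k2^{k/2}=\Omega(n)$, then the estimator~\eqref{eq:estimator} of the
two-layer Clifford ensemble obeys
\begin{equation}
  \Var[\hat o]\le C_F\|O_0\|_2^2,\qquad C_F=O(1),
\end{equation}
uniformly over states $\rho$ and Hermitian observables $O$.
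\end{theorem}

Appendix~\ref{app:proof} contains the formal statement and its proof. Under
the condition $k2^{k/2}\ge Cn$, Ref.~\cite{COK} obtains $C_F=8e^{45/C}$ for
$k\ge8$. We obtain $C_F=3e^{7/C}$ for $k\ge6$, with the same ensemble and
estimator. In particular, $C_F=3+o(1)$ as soon as $k\ge2\log_2n$.

\subsection{Structure of the proof}

As in Ref.~\cite{COK}, we split $O=\sum_{\bu}O_{\bu}$, where
$\bu\in\{0,1\}^m$ marks the first-layer blocks on which a Pauli string is
nontrivial. The inverse channel rescales each $O_{\bu}$, so the second moment
of $\hat o$ is a sum of circuit averages of the three-copy operators
$\rho\otimes O_{\bu}\otimes O_{\bv}$.

The main step is the choice of basis for these averages. On each block,
$O_{\bu}$ is either trivial or traceless. We modify the permutation operators
so that they have the same property on copies $2$ and $3$, being trivial on a
copy they fix and traceless on a copy they move. A string of permutations
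$\bpi\in S_3^m$ then contributes to only one pair $(\bu,\bv)$, which can be
read off from its fixed points. The cancellations due to tracelessness are
now built into the basis, and we may take absolute values of all remaining
terms. This gives
\begin{equation}\label{eq:overview}
  \mathbb E[\hat o^2]\le e^{m\epsilon}\sum_{\bpi\in S_3^m}w(\bpi)\,
  \|O_{\bu(\bpi)}\|_2\,\|O_{\bv(\bpi)}\|_2 ,
\end{equation}
where $w$ is a product of positive nearest-neighbor weights. By symmetry, it
is enough to bound the total weight of the strings with a given $\bu$. We do
so one block at a time, and each block costs at most a factor $e^{6\epsilon}$.

For comparison, the proof in Appendices~C and~D of Ref.~\cite{COK} builds
exact transfer matrices for six types of Pauli pairs, splits them according to
operator ordering, and changes basis to preserve a cancellation. It majorizes
the result by four $6\times6$ matrices. Their products are estimated for each
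pair $(\bu,\bv)$ through rank factorizations, ten auxiliary estimates, and six
cases, and are compared with a spectral formula for the eigenvalues of
$\mathcal M$. The present proof needs none of these steps.

\section{Discussion}

The proof gives a direct reading of the bound $3e^{7m\epsilon}$. The prefactor
counts the permutations $(23)$, $(123)$, and $(132)$, which also produce the
three terms of the global Clifford second moment. The exponential accounts for
changes of permutation along the ring. These have relative weight
$O(\epsilon)$ per block, which leads to the condition $m\epsilon=O(1)$.

The variance depends on the gates only through their third moments, so the
bound also holds when the blocks are drawn from any exact unitary $3$-design.
The applications in Refs.~\cite{COK,Bootstrap} inherit the smaller value of
$C_F$. We have not optimized the exponent $7$. It would be interesting to know
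whether centered permutations can also treat brickwork circuits of two-qubit
gates, where $\epsilon$ is no longer small.

\begin{thebibliography}{99}
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill,
Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{Bertoni} C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert,
and H. Pashayan, Phys. Rev. Lett. \textbf{133}, 020602 (2024).
\bibitem{SHH} T. Schuster, J. Haferkamp, and H.-Y. Huang,
Science \textbf{389}, 92 (2025).
\bibitem{COK} G. Cho, C. Oh, and D. Kim, \emph{Quantum state learning beyond
approximate unitary designs}, arXiv:2609.39994.
\bibitem{CK} G. Cho and D. Kim, \emph{Sample-optimal single-copy quantum state
tomography with shallow-depth measurements}, arXiv:2509.12703.
\bibitem{Bootstrap} G. Cho and D. Kim, \emph{Shadow bootstrapping: Nearly
minimal-setting pure-state tomography with shallow Clifford measurements},
arXiv:2611.06073.
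\bibitem{Akhtar} A. A. Akhtar, H.-Y. Hu, and Y.-Z. You,
Quantum \textbf{7}, 1026 (2023).
\bibitem{CKblock} G. Cho and D. Kim, \emph{Shallow randomized measurement in
noisy quantum devices}, arXiv:2504.15698.
\bibitem{Arienzo} M. Arienzo, M. Heinrich, I. Roth, and M. Kliesch,
\emph{Closed-form analytic expressions for shadow estimation with brickwork
circuits}, arXiv:2211.09835.
\bibitem{Zhao} H. Zhao, \emph{Minimax quantum state tomography with periodic
Clifford measurements}, arXiv:2610.00210.
\bibitem{KKEG} M. Kliesch, R. Kueng, J. Eisert, and D. Gross,
Quantum \textbf{3}, 171 (2019), arXiv:1701.03135.
\bibitem{ZN} T. Zhou and A. Nahum, Phys. Rev. B \textbf{99}, 174205 (2019).
\bibitem{HJ} N. Hunter-Jones, \emph{Unitary designs from statistical mechanics
in random quantum circuits}, arXiv:1905.12053.
\bibitem{Harrow} A. W. Harrow, \emph{Approximate orthogonality of permutation
operators, with application to quantum information}, arXiv:2309.00715.
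\bibitem{ABC} J. Allen, D. Belkin, and B. K. Clark, \emph{Conditional
$t$-independent spectral gap for random quantum circuits and implications for
$t$-design depths}, arXiv:2411.13739.
\bibitem{Webb} Z. Webb, Quantum Inf. Comput. \textbf{16}, 1379 (2016).
\bibitem{Zhu} H. Zhu, Phys. Rev. A \textbf{96}, 062336 (2017).
\bibitem{CS} B. Collins and P. \'Sniady,
Commun. Math. Phys. \textbf{264}, 773 (2006).
\end{thebibliography}

\clearpage
\onecolumngrid
\appendix

\section{Related work}

\paragraph{\textbf{Shallow shadows.}}
References~\cite{Bertoni,Akhtar} developed shadow estimation with low-depth
brickwork circuits, and Ref.~\cite{Bertoni} bounded the variance on average
over input states. For a single layer of $k$-qubit Clifford blocks, the
worst-case variance is at most $3^{n/k}\|O\|_2^2$~\cite{CKblock}. A second
layer produces an approximate design~\cite{SHH}, but Ref.~\cite{COK} shows
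that this property alone does not imply Theorem~\ref{thm:informal}.

\paragraph{\textbf{The two-layer ensemble.}}
The shadow channel was computed exactly in Ref.~\cite{Arienzo} for two-qubit
gates and in Ref.~\cite{CK} for general $k$. Zhao~\cite{Zhao} used a four-copy
expansion to bound eighth moments of overlaps with a fixed vector. The only
earlier proof of Theorem~\ref{thm:informal} that we know of is that of
Ref.~\cite{COK}. From it we keep the decomposition by block support, the
reduction to a quadratic form in the norms $\|O_{\bu}\|_2$, and the use of a
positive test vector to control a transfer matrix.
Lemma~\ref{lem:visibility} is a weaker form of their visibility estimate,
which we prove directly. Their bound on partially transposed products is
replaced by the general tensor-network inequality of Ref.~\cite{KKEG}.

\paragraph{\textbf{Permutation expansions.}}
Writing the moments of a random circuit as a spin model of permutations is a
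standard method~\cite{ZN,HJ}, as is the use of the near-orthogonality of
permutation operators~\cite{Harrow,SHH}. Sorting permutations by their fixed
points also appears in work on spectral gaps~\cite{ABC}. What we add is the
observation that, after centering, a single spin records both block supports
and still obeys the overlap bound of an ordinary permutation
(Lemma~\ref{lem:centered}), together with the summation in
Lemma~\ref{lem:sum}.

\section{Preliminaries}

\subsection{Shadow channel}

Dephasing in the basis of a Clifford unitary $U$ preserves a Pauli string $P$
if $UPU^\dagger$ is diagonal and annihilates it otherwise. Hence
\begin{equation}
  \mathcal M(P)=m_PP,\qquad m_P=\Pr\nolimits_U[UPU^\dagger\text{ is diagonal}],
\end{equation}
and $\mathcal M$ is self-adjoint. The number $m_P$ is called the visibility
of $P$.

The \emph{support} of $P$ is the vector $\bu\in\{0,1\}^m$ with $u_i=1$ exactly
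when $P$ is nontrivial on $(L_i,R_i)$. Let $z(\bu)$ be the number of zeros in
$\bu$. Up to sign, a uniform Clifford gate sends a nonidentity Pauli string to
a uniform nonidentity Pauli string. The law of $U_1PU_1^\dagger$, up to sign,
therefore depends only on $\bu$, and we may write $m_P=m_{\bu}$. If $O_{\bu}$
collects the Pauli terms of $O$ with support $\bu$, then
\begin{equation}\label{eq:support}
  \|O\|_2^2=\sum_{\bu}\|O_{\bu}\|_2^2,\qquad
  \mathcal M^{-1}(O)=\sum_{\bu}\frac{O_{\bu}}{m_{\bu}} .
\end{equation}
The proof of Lemma~\ref{lem:visibility} shows that every $m_{\bu}$ is positive.

\subsection{Permutation operators}

For $\pi\in S_3$, let $V_\pi$ permute three copies of a block. It factorizes
as $V_\pi=V_\pi^L\otimes V_\pi^R$ over the two halves of the block. Let
$\dist(\sigma,\pi)$ be the transposition distance on $S_3$. It equals $0$ if
$\sigma=\pi$, equals $1$ if the parities differ, and equals $2$ otherwise.
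Since $\sigma^{-1}\pi$ has $3-\dist(\sigma,\pi)$ cycles,
\begin{equation}\label{eq:overlap}
  \langle V_\sigma^L\otimes V_\tau^R,V_\pi\rangle
  =D^3\epsilon^{\dist(\sigma,\pi)+\dist(\pi,\tau)} .
\end{equation}

\begin{fact}[Clifford third moments~\cite{Webb,Zhu,CS}]\label{fact:design}
Let $W$ be uniform on $\mathrm{Cl}(k)$. Then
$\Phi(X)=\mathbb E[W^{\otimes3}XW^{\dagger\otimes3}]$ is the orthogonal
projection onto $\operatorname{span}\{V_\pi:\pi\in S_3\}$, and
\begin{equation}
  \mathbb E\sum_{b\in\{0,1\}^k}(W^\dagger\ket b\!\bra bW)^{\otimes3}
  =\frac{1}{(D+1)(D+2)}\sum_{\sigma\in S_3}V_\sigma .
\end{equation}
\end{fact}

\subsection{Tensor contractions}

\begin{fact}[{\cite[Proposition~18]{KKEG}}]\label{fact:network}
Suppose that all indices of a family of tensors are contracted in pairs, and
that no pair belongs to a single tensor. Then the absolute value of the
contraction is at most the product of the Frobenius norms of the tensors.
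\end{fact}

\begin{proof}
Merge two tensors by summing over all indices they share. After reshaping,
this is a matrix product, and $\|AB\|_2\le\|A\|_2\|B\|_2$. In the new family,
still no pair belongs to a single tensor, so we can repeat until one scalar
remains.
\end{proof}

\section{Proof of Theorem~\ref{thm:informal}}\label{app:proof}

The formal version of Theorem~\ref{thm:informal} reads as follows.

\begin{theorem}\label{thm:formal}
Let $k\ge6$ be an even divisor of $n$ with $k2^{k/2}\ge Cn$, where $C>0$. For
the two-layer Clifford ensemble, every state $\rho$, and every Hermitian $O$,
the estimator~\eqref{eq:estimator} obeys
\begin{equation}
  \Var[\hat o]\le3e^{7/C}\,\|O_0\|_2^2 .
\end{equation}
\end{theorem}

The hypotheses say that $\epsilon\le1/8$ and $m\epsilon\le1/C$. Because
$\mathcal M^{-1}$ is self-adjoint and fixes $I$, replacing $O$ by $O_0$ shifts
$\hat o$ by a constant. It therefore suffices to prove
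$\mathbb E[\hat o^2]\le3e^{7m\epsilon}\|O\|_2^2$. The left side is linear in
$\rho$, so we assume that $\rho=\ket\psi\!\bra\psi$ is pure. By the Born rule
and Eq.~\eqref{eq:support},
\begin{equation}\label{eq:second}
  \mathbb E[\hat o^2]=\sum_{\bu,\bv}
  \frac{\big\langle\Omega,\Phi^{\otimes m}(\rho\otimes O_{\bu}\otimes O_{\bv})
  \big\rangle}{m_{\bu}m_{\bv}},\qquad
  \Omega=\mathbb E_{U_2}\sum_b(U_2^\dagger\ket b\!\bra bU_2)^{\otimes3},
\end{equation}
where $\Phi^{\otimes m}$ is the average over the first layer. After choosing a
basis, we bound the first layer, the second layer, and the visibilities in
turn, and then carry out the sum.

\subsection{Centered permutations}

Set $u(\pi)=1$ if $\pi\in S_3$ moves $2$, and $u(\pi)=0$ otherwise. Define
$v(\pi)$ in the same way with $3$ in place of $2$. We call the pair
$u(\pi)v(\pi)$ the \emph{type} of $\pi$. The identity $e$ has type $00$, the
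transposition $(13)$ has type $01$, the transposition $(12)$ has type $10$,
and $(23),(123),(132)$ have type $11$. The \emph{centered permutations} are
\begin{equation}
  \tV_\pi=
  \begin{cases}
    I, & \pi=e,\\
    V_\pi-I/D, & \pi\text{ a transposition},\\
    V_\pi-(V_{(12)}+V_{(13)})/D+I/D^2, & \pi\text{ a $3$-cycle}.
  \end{cases}
\end{equation}
Split the operators on one block as
$\mathcal L=\mathcal L_0\oplus\mathcal L_1$, where $\mathcal L_0=\mathbb CI$
and $\mathcal L_1$ is the traceless subspace. The four spaces
$\mathcal L_{ab}=\mathcal L\otimes\mathcal L_a\otimes\mathcal L_b$ are
mutually orthogonal.

\begin{lemma}[Centered permutations]\label{lem:centered}
The map $\Phi$ sends $\mathcal L_{ab}$ into the span of the $\tV_\pi$ of type
$ab$. Moreover, for all $\sigma,\tau,\pi\in S_3$,
\begin{equation}\label{eq:centered}
  \big|\langle V_\sigma^L\otimes V_\tau^R,\tV_\pi\rangle\big|
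  \le D^3\epsilon^{\dist(\sigma,\pi)+\dist(\pi,\tau)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $j\in\{2,3\}$. If $\pi$ fixes $j$, then $\tV_\pi$ acts trivially on copy
$j$. If $\pi$ moves $j$, then $\Tr_j\tV_\pi=0$. Indeed, this partial trace is
$I-I$ for a transposition, and $V_{(13)}-I/D-V_{(13)}+I/D$ for a $3$-cycle
with $j=2$, the case $j=3$ being symmetric. Thus $\tV_\pi\in\mathcal L_{ab}$
when $\pi$ has type $ab$. The $\tV_\pi$ have the same span as the $V_\pi$,
which is the range of $\Phi$. Since unitary conjugation preserves
$\mathcal L_0$ and $\mathcal L_1$, the map $\Phi$ preserves each
$\mathcal L_{ab}$, and the first claim follows.

Fix $\sigma,\tau$, and let $f(\pi)$ be the positive number in
Eq.~\eqref{eq:overlap}. By the triangle inequality, $f(\pi')/D\le f(\pi)$
whenever $\dist(\pi,\pi')=1$. For $\pi=e$, Eq.~\eqref{eq:centered} is an
equality. For a transposition, the inner product is
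$f(\pi)-f(e)/D\in[0,f(\pi)]$. For a $3$-cycle, it is
\begin{equation}
  \Big[f(\pi)-\frac{f((12))}{D}\Big]
  -\frac1D\Big[f((13))-\frac{f(e)}{D}\Big],
\end{equation}
a difference of two numbers in $[0,f(\pi)]$.
\end{proof}

For $\bpi\in S_3^m$, let $V_{\bpi}$ and $\tV_{\bpi}$ be the corresponding
tensor products over the first-layer blocks, and set
$\bu(\bpi)=(u(\pi_i))_i$ and $\bv(\bpi)=(v(\pi_i))_i$. The sets
$S(\bu,\bv)=\{\bpi:\bu(\bpi)=\bu,\ \bv(\bpi)=\bv\}$ partition $S_3^m$.

\subsection{Averaging the two layers}

\begin{lemma}[First layer]\label{lem:first}
For all $\bu,\bv\in\{0,1\}^m$,
\begin{equation}\label{eq:first}
  \Phi^{\otimes m}(\rho\otimes O_{\bu}\otimes O_{\bv})
  =\sum_{\bpi\in S(\bu,\bv)}c_{\bpi}\tV_{\bpi},
  \qquad\text{with}\qquad
  |c_{\bpi}|\le\frac{\epsilon^{-z(\bu)-z(\bv)}}{[D^2(D-3)]^m}\,
  \|O_{\bu}\|_2\|O_{\bv}\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
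The operator $\rho\otimes O_{\bu}\otimes O_{\bv}$ lies in
$\bigotimes_i\mathcal L_{u_iv_i}$, so Lemma~\ref{lem:centered} gives an
expansion of the stated form. We recover its coefficients from the numbers
$t_{\bsig}=\langle V_{\bsig},\rho\otimes O_{\bu}\otimes O_{\bv}\rangle$ with
$\bsig\in S(\bu,\bv)$.

Write $O_{\bu}=A\otimes I$ and $O_{\bv}=B\otimes I$, where $A$ acts on the
blocks with $u_i=1$ and $B$ on those with $v_i=1$. The permutation $\sigma_i$
fixes copy $2$ exactly when $u_i=0$, and copy $3$ exactly when $v_i=0$. Each
of the $z(\bu)+z(\bv)$ identity factors is therefore traced on its own and
contributes $D$ to $t_{\bsig}$. What remains is a contraction of the four
tensors $\ket\psi$, $\bra\psi$, $A$, $B$ in which none is joined to itself.
Fact~\ref{fact:network} gives
\begin{equation}\label{eq:t}
  |t_{\bsig}|\le D^{z(\bu)+z(\bv)}\|A\|_2\|B\|_2
  =\epsilon^{-z(\bu)-z(\bv)}\|O_{\bu}\|_2\|O_{\bv}\|_2 .
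\end{equation}

The projection $\Phi^{\otimes m}$ is self-adjoint and fixes $V_{\bsig}$.
Pairing the expansion with $V_{\bsig}$ thus gives
$t=(G_1\otimes\dots\otimes G_m)c$, where $G_i$ has entries
$\langle V_\sigma,\tV_\pi\rangle$ with $\sigma,\pi$ of type $u_iv_i$. This
matrix has size $1$ or $3$. Its diagonal entries are $D^3$, $D^3-D$, or
$D^3-2D+D^{-1}$, and its other entries have modulus at most $D^2$ by
Eq.~\eqref{eq:centered}. Hence $\|G_i-D^3I\|\le3D^2$ in the maximum absolute
row sum norm, and $\|G_i^{-1}\|\le(D^3-3D^2)^{-1}$. This norm is
multiplicative under tensor products, so
$\max|c_{\bpi}|\le[D^2(D-3)]^{-m}\max|t_{\bsig}|$. Equation~\eqref{eq:t}
completes the proof.
\end{proof}

Let $h(\pi,\pi')$ equal $1$, $2\epsilon$, or $5\epsilon^2$ according as
$\dist(\pi,\pi')$ equals $0$, $1$, or $2$.

\begin{lemma}[Second layer]\label{lem:second}
For every $\bpi\in S_3^m$,
\begin{equation}
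  |\langle\Omega,\tV_{\bpi}\rangle|\le D^m\prod_{i=1}^mh(\pi_i,\pi_{i+1}).
\end{equation}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:design}, $\Omega$ is a sum over one permutation $\sigma_i$
for each gate $(R_i,L_{i+1})$. Regrouping the half-blocks gives
\begin{equation}
  \Omega=[(D+1)(D+2)]^{-m}\sum_{\bsig\in S_3^m}\ \bigotimes_{i=1}^m
  \big(V_{\sigma_{i-1}}^{L_i}\otimes V_{\sigma_i}^{R_i}\big).
\end{equation}
Once Eq.~\eqref{eq:centered} is applied on every block, the sums over the
$\sigma_i$ decouple:
\begin{equation}
  |\langle\Omega,\tV_{\bpi}\rangle|\le\prod_{i=1}^m
  \bigg[\frac{D^3}{(D+1)(D+2)}\sum_{\sigma\in S_3}
  \epsilon^{\dist(\pi_i,\sigma)+\dist(\sigma,\pi_{i+1})}\bigg].
\end{equation}
For $\dist(\pi_i,\pi_{i+1})=0,1,2$, the inner sum equals
$1+3\epsilon^2+2\epsilon^4$, $2\epsilon+4\epsilon^3$, and
$5\epsilon^2+\epsilon^4$, respectively. Each of these is at most
$h(\pi_i,\pi_{i+1})$ times $1+3\epsilon^2+2\epsilon^4=(D+1)(D+2)/D^2$.
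\end{proof}

\subsection{A lower bound for the visibility}

Define $\omega(1,1)=1$, $\omega(0,0)=\epsilon$, and
$\omega(0,1)=\omega(1,0)=(2\epsilon)^{-1/2}$.

\begin{lemma}[Visibility]\label{lem:visibility}
For every $\bu\in\{0,1\}^m$,
\begin{equation}
  \frac{\epsilon^{-z(\bu)}}{m_{\bu}}
  \le(D+1)^m\prod_{i=1}^m\omega(u_i,u_{i+1}).
\end{equation}
\end{lemma}

\begin{proof}
Write $z=z(\bu)$, and let $r$ count the indices $i$ with
$(u_i,u_{i+1})=(0,1)$. We first show that
\begin{equation}\label{eq:runs}
  m_{\bu}\ge(D+1)^{-(m-z)}(2/D)^r .
\end{equation}
Take $P$ with support $\bu$. Among the $D^2-1$ nonidentity Pauli strings on a
block, $D-1$ are diagonal. Hence $m_{\bu}=\mathbb E[(D+1)^{-N}]$, where $N$
counts the second-layer gates on which $U_1PU_1^\dagger$ is nontrivial. If
$\bu$ is constant, then $r=0$ and $N\le m-z$, which gives
Eq.~\eqref{eq:runs}.

Otherwise the ones of $\bu$ form $r$ maximal cyclic runs. Different runs meet
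disjoint sets of gates and contribute independently to $N$. A run of length
$\ell$ meets $\ell+1$ second-layer gates. Each of the two outermost gates sees
a single half-block of the run, on which $U_1PU_1^\dagger$ is trivial with
probability $(D-1)/(D^2-1)=1/(D+1)$. Let $J\in\{0,1,2\}$ count these trivial
ends. Since $(D+1)^J\ge1+DJ$, the run contributes to $m_{\bu}$ a factor of at
least
\begin{equation}
  (D+1)^{-\ell-1}\,\mathbb E[1+DJ]
  =(D+1)^{-\ell}\,\frac{3D+1}{(D+1)^2}\ge(D+1)^{-\ell}\,\frac2D ,
\end{equation}
where we used $D\ge4$. Multiplying over the runs proves Eq.~\eqref{eq:runs}.

Using $(D+1)^{-z}\le\epsilon^{2z}$, we obtain
$\epsilon^{-z}/m_{\bu}\le(D+1)^m\epsilon^{z-r}(2\epsilon)^{-r}$. This is the
claim, because $z-r$ of the pairs $(u_i,u_{i+1})$ equal $(0,0)$ and $2r$ of
them have unequal entries.
\end{proof}

\subsection{Summing over permutations}

The nearest-neighbor factors of Lemmas~\ref{lem:second}
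and~\ref{lem:visibility} combine into the weight
\begin{equation}
  w(\bpi)=\prod_{i=1}^mK(\pi_i,\pi_{i+1}),\qquad
  K(\pi,\pi')=h(\pi,\pi')\,\omega\big(u(\pi),u(\pi')\big)\,
  \omega\big(v(\pi),v(\pi')\big).
\end{equation}

\begin{lemma}[Total weight of a support]\label{lem:sum}
For every $\bu\in\{0,1\}^m$,
\begin{equation}
  \sum_{\bpi:\,\bu(\bpi)=\bu}w(\bpi)\le3e^{6m\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g(\pi)=2\sqrt{2\epsilon}$ for $\pi\in\{(12),(13)\}$ and $g(\pi)=1$
otherwise. Set $T(\pi,\pi')=K(\pi,\pi')g(\pi')/g(\pi)$. The factors of $g$
cancel around the ring, so $w(\bpi)=\prod_iT(\pi_i,\pi_{i+1})$. Substituting
the values of $h$, $\omega$, and $g$ gives
\begin{equation}
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{6pt}
\begin{array}{c||cc|cccc}
 T & e & (13) & (12) & (23) & (123) & (132)\\ \hline
 e & \epsilon^2 & 4\epsilon^2 & 4\epsilon^2 & 1
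   & \tfrac52\epsilon & \tfrac52\epsilon\\
 (13) & \tfrac12\epsilon & \epsilon & \tfrac52\epsilon & \tfrac54\epsilon
   & \tfrac12 & \tfrac12\\
 (12) & \tfrac12\epsilon & \tfrac52\epsilon & \epsilon & \tfrac54\epsilon
   & \tfrac12 & \tfrac12\\
 (23) & 1 & 10\epsilon^2 & 10\epsilon^2 & 1 & 2\epsilon & 2\epsilon\\
 (123) & \tfrac52\epsilon & 4\epsilon & 4\epsilon & 2\epsilon
   & 1 & 5\epsilon^2\\
 (132) & \tfrac52\epsilon & 4\epsilon & 4\epsilon & 2\epsilon
   & 5\epsilon^2 & 1
\end{array}
\end{equation}
Prescribing $u(\pi')$ selects either the first two columns or the last four.
In every row, the entries of either group add up to at most
$1+6\epsilon+10\epsilon^2\le e^{6\epsilon}$. Since $\epsilon\le1/8$, the column
maxima are $1,4\epsilon$ in the first group and $4\epsilon,1,1,1$ in the
second.

Bound the closing factor $T(\pi_m,\pi_1)$ by the maximum of column $\pi_1$.
Then sum over $\pi_m,\pi_{m-1},\dots,\pi_2$ in this order, each within the
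group prescribed by $\bu$, and finally over $\pi_1$. The result is at most
$e^{6(m-1)\epsilon}(3+4\epsilon)\le3e^{6m\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Insert Lemmas~\ref{lem:first}, \ref{lem:second}, and~\ref{lem:visibility} into
Eq.~\eqref{eq:second}. Since the sets $S(\bu,\bv)$ partition $S_3^m$,
\begin{equation}
  \mathbb E[\hat o^2]\le\bigg[\frac{(D+1)^2}{D(D-3)}\bigg]^m
  \sum_{\bpi\in S_3^m}w(\bpi)\,\|O_{\bu(\bpi)}\|_2\,\|O_{\bv(\bpi)}\|_2 .
\end{equation}
For $D\ge64$, the bracket is at most $1+6/D\le e^{\epsilon}$, which proves
Eq.~\eqref{eq:overview}. Conjugating every $\pi_i$ by $(23)$ exchanges
$\bu(\bpi)$ with $\bv(\bpi)$ and leaves $w(\bpi)$ unchanged. The inequality
$xy\le(x^2+y^2)/2$, Lemma~\ref{lem:sum}, and Eq.~\eqref{eq:support} therefore
give
\begin{equation}
  \mathbb E[\hat o^2]
  \le e^{m\epsilon}\sum_{\bu}\|O_{\bu}\|_2^2
  \sum_{\bpi:\,\bu(\bpi)=\bu}w(\bpi)
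  \le3e^{7m\epsilon}\|O\|_2^2 .
\end{equation}
Applying this to $O_0$ and using $m\epsilon\le1/C$ finishes the proof.
\end{proof}

\end{document}
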